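\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\e{\varepsilon}
\def\hg{\widehat\gamma_n}
\def\OP{O_{\P}}
\def\oP{o_{\P}}
\def\law{\stackrel{\mathcal L}{\longrightarrow}}
\def\pro{\stackrel{\P}{\longrightarrow}}

\title{Quasi-maximum likelihood estimation of long-memory linear processes:
a necessary and sufficient condition for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the innovation laws for which the Gaussian quasi-maximum likelihood (QML) estimator of a long-memory linear process has a limit distribution at rate $\sqrt n$. The innovations are centered and i.i.d., with a moment of order slightly above the one needed for the process to exist. We first show that the estimator is $\sqrt n$-consistent for every such law with a moment of order above $4/3$, and that $4/3$ cannot be lowered. We then show that a non-trivial limit distribution exists if and only if $t\mapsto\E[\e_0^2\1_{|\e_0|\le e^t}]$ is regularly varying. If $\beta$ is the index, the limit is Gaussian and its covariance is the classical one multiplied by $\Gamma(1+\beta)^2/\Gamma(1+2\beta)$.
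\end{abstract}

\noindent\textbf{Keywords:} Long memory, Quasi-maximum likelihood, Infinite variance, Regular variation, Mercerian theorem.

\section{Introduction}

Central limit theorems for parametric estimators under long memory go back to Fox and Taqqu (1986) \cite{FT} and Dahlhaus (1989) \cite{Da} for Gaussian processes. Giraitis and Surgailis (1990) \cite{GS} treated Whittle's estimator for linear processes with four moments.

The Gaussian QML estimator, also called the conditional-sum-of-squares estimator, truncates the AR$(\infty)$ representation at the first observation. Under long memory the effect of this truncation is hard to control. Robinson (2006) \cite{Ro} proved asymptotic normality for fractional models with independent innovations having bounded fourth moments. Boubacar Ma\"inassara \emph{et al.} (2021) \cite{BES} allowed FARIMA processes to be driven by a mixing white noise with more than four moments. Bardet and Tchabo Mbienkeu (2023) \cite{BT} reached the general class of one-sided linear processes with regularly varying coefficients. Their main result, \cite[Theorem 3.2]{BT}, assumes that the innovations have a density, a vanishing third moment and a finite fourth moment.

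Heavier tails have been studied under regularity assumptions on the innovation law. For short memory, Hannan (1973) \cite{Ha} needed only a finite variance. Davis and Resnick (1985, 1986) \cite{DR85,DR86} obtained limit laws for sample correlations when the noise is attracted to a normal or a stable law. For noises attracted to a stable law, Whittle's estimator was studied by Mikosch \emph{et al.} (1995) \cite{MGKA} for ARMA processes and by Kokoszka and Taqqu (1996) \cite{KT} for FARIMA processes. All these results give sufficient conditions.

Here we keep the estimator and the models of \cite{BT}, and we look for the exact condition on the innovation law, as Gin\'e, G\"otze and Mason (1997) \cite{GGM} did for Student's statistic. We assume no density, no symmetry, no finite variance and no regularity of the tails. Write
\[
L(x)=\E\big[\e_0^2\,\1_{|\e_0|\le x}\big],
\]
and let $\hg$ be the QML estimator of the parameter $\gamma^*$ of the filter. There are two main results.

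First, $\sqrt n(\hg-\gamma^*)$ is tight as soon as a moment of order above $4/3$ exists, and the classical covariance bounds the covariance of each of its limit points. Below $4/3$ this fails, because of large innovations in the unobserved past, and we find the exact exponent of the worst rate.

Second, $\sqrt n(\hg-\gamma^*)$ has a non-trivial limit law if and only if $L(e^t)$ is regularly varying in $t$. The limit is always Gaussian. It equals the limit found in \cite{Ro,BT} if and only if $L(x^2)\sim L(x)$. Thus a finite variance is not necessary, and attraction of the noise to the normal law is not sufficient. The direct half of this theorem is a long-memory counterpart of \cite{DR85}. The converse uses a Mercerian theorem for self-convolutions (see \cite[Chapter 5]{BGT} for the classical linear theory), which we prove in full.

Section \ref{model} describes the processes. Section \ref{results} defines the estimator and states the results. Section \ref{appl} applies them to some explicit laws, and Section \ref{concl} concludes. The proofs are in Section \ref{proofs}.

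\section{Long-memory linear time series with possibly infinite variance}\label{model}

Fix $d\in(0,1/2)$ and consider
\begin{equation}\label{MA}
X_t=\sum_{i=0}^\infty a_i\,\e_{t-i},\qquad t\in\Z,\qquad a_0=1 .
\end{equation}
The scale is included in the noise, on which we make the following assumption.
\begin{itemize}
\item[\textbf{(N)}] The $\e_t$ are i.i.d., centered and not almost surely zero, and
\[
\alpha:=\sup\{s\le2:\ \E|\e_0|^s<\infty\}>\frac1{1-d}.
\]
\end{itemize}
The model is a family of summable sequences $u(\gamma)=(u_k(\gamma))_{k\ge1}$, indexed by a compact set $\Theta\subset\R^p$. Put $\pi(\gamma)=(1,-u_1(\gamma),-u_2(\gamma),\dots)$. The true value $\gamma^*$ is an interior point of $\Theta$ such that $\pi(\gamma^*)*a=(1,0,0,\dots)$, where $*$ denotes convolution. Hence
\begin{equation}\label{AR}
X_t=\e_t+\sum_{k=1}^\infty u_k(\gamma^*)\,X_{t-k}.
\end{equation}
We write $u_k=u_k(\gamma^*)$, $\dot u_k=\partial_\gamma u_k(\gamma^*)\in\R^p$ and
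\[
b_j=\sum_{k=1}^j\dot u_k\,a_{j-k},\qquad M=\sum_{j=1}^\infty b_jb_j^\top .
\]
\begin{itemize}
\item[\textbf{(A1)}] The map $u:\Theta\to\ell^1$ is continuous, and is of class $\mathcal C^2$ near $\gamma^*$. If $\gamma\ne\gamma^*$, then $u(\gamma)\ne u(\gamma^*)$. If $v^\top\dot u_k=0$ for all $k$, then $v=0$.
\item[\textbf{(A2)}] For every $\delta>0$,
\[
|a_k|=O(k^{d-1+\delta}),\qquad |u_k|+|\dot u_k|=O(k^{-1-d+\delta}),\qquad \sum_{j\ge k}|b_j|^2=O(k^{-1+\delta}).
\]
\end{itemize}
Under these assumptions, \eqref{MA} and \eqref{AR} converge in $\mathbb L^r$ for $1/(1-d)<r<\alpha$, by Lemma \ref{mom}. The matrix $M$ is positive definite by (A1), since $a_0=1$. When the variance is finite, it is the matrix $M^*$ of \cite{BT}.

The bound on $(b_j)$ is not among the hypotheses of \cite{BT}, but it follows from them.

\begin{prop}\label{propb}
Assume (A1). Suppose that $a_k=\ell_a(k)k^{d-1}$ and $u_k=\ell_u(k)k^{-1-d}$, where $\ell_a,\ell_u$ are slowly varying and eventually positive. Suppose also that $\sum_ku_k(\gamma)=1$ for all $\gamma$, and that $|\dot u_k|=O(k^{-1-d+\delta})$ for every $\delta>0$. Then (A2) holds.
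\end{prop}

\begin{Rem}
In \cite{BT}, $u_k(\gamma)$ and its first two derivatives are bounded by $Ck^{-1-\underline d}$, uniformly in $\gamma$, where $\underline d>0$ is the lower bound on the memory parameter used there. With the identifiability conditions of \cite{BT}, this gives (A1). Our framework therefore contains that of \cite[Theorem 3.2]{BT}.
\end{Rem}

\begin{Rem}
If $a_k=\ell_a(k)k^{d-1}$ and \eqref{MA} converges almost surely, then $a_k\e_{-k}\to0$ a.s., and the Borel--Cantelli lemma gives $\alpha\ge1/(1-d)$. So the moment condition in (N) leaves out only the boundary case $\alpha=1/(1-d)$.
\end{Rem}

\noindent\textbf{Example.} For the FARIMA$(0,d,0)$ model, $\gamma^*=d$, $\Theta$ is a compact interval in $(0,1/2)$, and
\begin{equation}\label{farima}
u_k=\frac dk\prod_{l=1}^{k-1}\Big(1-\frac dl\Big),\qquad
\dot u_k=u_k\Big(\frac1d-\sum_{l=1}^{k-1}\frac1{l-d}\Big),\qquad b_j=\frac1j,\qquad M=\frac{\pi^2}6 .
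\end{equation}

\section{Asymptotic behavior of the QML estimator}\label{results}

\subsection{Definition of the estimator}

Given $X_1,\dots,X_n$, define
\[
e_t(\gamma)=X_t-\sum_{k=1}^{t-1}u_k(\gamma)X_{t-k},\qquad Q_n(\gamma)=\sum_{t=1}^ne_t(\gamma)^2 .
\]
The Gaussian quasi-log-likelihood is $-\frac12\big(n\log\sigma^2+Q_n(\gamma)/\sigma^2\big)$. As in \cite{BT}, the estimator $\hg$ is thus a measurable minimizer of $Q_n$ on $\Theta$, and $\widehat\sigma_n^2=Q_n(\hg)/n$.

\subsection{Rate of consistency and asymptotic normality of the estimator}

\begin{theo}\label{T1}
Under (N), (A1) and (A2), $\hg\pro\gamma^*$. Moreover:
\begin{enumerate}
\item[(i)] If $\alpha>4/3$, which is automatic when $d\ge1/4$, then $\sqrt n(\hg-\gamma^*)$ is tight. Each of its limit laws is centered and has a covariance matrix $\Sigma$ such that $M^{-1}-\Sigma$ is positive semidefinite.
\item[(ii)] If $\alpha\le4/3$, then $\hg-\gamma^*=\OP(n^{2/\alpha-2+\eta})$ for every $\eta>0$.
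\item[(iii)] The threshold $4/3$ and the exponent in (ii) are sharp. In the FARIMA$(0,d,0)$ model with $d<1/4$, for each $\alpha\in(1/(1-d),4/3]$ there is a symmetric innovation law with this value of $\alpha$ such that
\[
\limsup_{n\to\infty}\P\big(|\hg-\gamma^*|>n^{2/\alpha-2-\eta}\big)>0\quad\text{for every }\eta>0 .
\]
\end{enumerate}
\end{theo}

For $\beta\ge0$, put
\[
\kappa_\beta=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)} .
\]
This function is continuous and decreases strictly from $\kappa_0=1$ to $0$. The main result is the following.

\begin{theo}\label{T2}
Under (N), (A1) and (A2), the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sqrt n(\hg-\gamma^*)$ converges in law, and the limit is not the point mass at $0$.
\item[(b)] There is $\beta\in[0,\infty)$ such that $L(x^\lambda)/L(x)\to\lambda^\beta$ as $x\to\infty$, for every $\lambda>0$.
\end{enumerate}
When they hold,
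\begin{equation}\label{CLT}
\sqrt n\,(\hg-\gamma^*)\law\mathcal N\big(0,\kappa_\beta M^{-1}\big).
\end{equation}
\end{theo}

This gives the exact range of validity of each part of \cite[Theorem 3.2]{BT}.

\begin{cor}\label{C1}
Assume (N), (A1) and (A2).
\begin{enumerate}
\item[(i)] $\sqrt n(\hg-\gamma^*)\law\mathcal N(0,M^{-1})$ if and only if $L(x^2)/L(x)\to1$.
\item[(ii)] The vector $\sqrt n(\hg-\gamma^*,\widehat\sigma_n^2-\sigma^2)$ converges in law for some constant $\sigma^2$ if and only if $\E\e_0^4<\infty$. Then $\sigma^2=\E\e_0^2$ and the limit is $\mathcal N\big(0,\operatorname{diag}(M^{-1},\operatorname{Var}\e_0^2)\big)$.
\end{enumerate}
\end{cor}

\subsection{Case of a noise attracted to the normal law}

Condition (b) implies that $L$ is slowly varying, which means that the noise is attracted to the normal law. In this larger class one can construct confidence regions without knowing $\beta$, or even the rate. Put $D_t(\gamma)=-\partial_\gamma e_t(\gamma)$ and
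\[
\widehat H_n=\sum_{t=1}^nD_t(\hg)D_t(\hg)^\top,\qquad
\widehat J_n=\sum_{t=1}^ne_t(\hg)^2D_t(\hg)D_t(\hg)^\top .
\]

\begin{prop}\label{stud}
Assume (N), (A1) and (A2), and that $L$ is slowly varying. Then
\[
\widehat J_n^{-1/2}\,\widehat H_n\,(\hg-\gamma^*)\law\mathcal N(0,I_p).
\]
\end{prop}

\section{Applications}\label{appl}

Suppose that $\P(|\e_0|>x)\sim c\,x^{-2}(\log x)^{\beta-1}$ with $c>0$ and $\beta\ge0$. Then $L(x)\sim2c\log\log x$ if $\beta=0$, and $L(x)\sim(2c/\beta)(\log x)^\beta$ if $\beta>0$. The variance is infinite, and \eqref{CLT} holds. For the memory parameter of a FARIMA$(0,d,0)$ process, the asymptotic variances are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\beta$ & $0$ & $1/2$ & $1$ & $2$\\ \hline
$\kappa_\beta$ & $1$ & $\pi/4$ & $1/2$ & $1/6$\\
Asymptotic variance & $6/\pi^2$ & $3/(2\pi)$ & $3/\pi^2$ & $1/\pi^2$
\end{tabular}
\end{center}
Student's law with two degrees of freedom has $\beta=1$, so it halves the classical variance.

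If instead $L(x)\sim\exp\sqrt{\log x}$, condition (b) fails. There is then no non-trivial limit at rate $\sqrt n$, although Proposition \ref{stud} still applies.

\section{Conclusion}\label{concl}

For i.i.d.\ innovations, the fourth moment is needed only to estimate the variance at rate $\sqrt n$. For the parameters of the filter, the critical moment for $\sqrt n$-consistency is $4/3$, and a limit law exists exactly when $L(x)$ is regularly varying in $\log x$. We have not treated the boundary case $\alpha=1/(1-d)$, almost sure convergence under infinite variance, or the dependent noises of \cite{BES}.

\section{Proofs}\label{proofs}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $\mathbb L^r$ norm. Positive constants $c,C$ may change from line to line. The letter $r$ denotes any number in $(1/(1-d),\alpha)$, and $\eta>0$ is arbitrarily small. For a sequence $W=(W_t)$ and $w\in\ell^1$, put
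\[
|W|_n=\Big(\sum_{t=1}^n|W_t|^2\Big)^{1/2},\qquad (w\star W)_t=\sum_{k=0}^{t-1}w_kW_{t-k},\qquad V_n=|\e|_n .
\]
Then $e(\gamma)=\pi(\gamma)\star X$ and $|w\star W|_n\le\|w\|_{\ell^1}|W|_n$. By the law of large numbers, $\P(V_n^2\ge cn)\to1$ for some $c>0$. Ratios with denominator $V_n=0$ are set to $0$. By (A2) and H\"older's inequality on dyadic blocks,
\begin{equation}\label{bsum}
\sum_{j\le n}|b_j|=O(n^\eta),\qquad \sum_j|b_j|^r<\infty .
\end{equation}

We separate the contribution of $(\e_s)_{s\le0}$ by writing
\[
e_t(\gamma^*)=\e_t+R_t,\qquad D_t(\gamma^*)=D_t^++R_t',\qquad D_t^+=\sum_{s=1}^{t-1}b_{t-s}\e_s .
\]
Here $R_t=\sum_{i\ge0}\rho_{t,i}\e_{-i}$ and $R'_t=\sum_{i\ge0}\rho'_{t,i}\e_{-i}$, with
\begin{equation}\label{rho}
\rho_{t,i}=\sum_{k=t}^{t+i}u_ka_{t+i-k},\qquad
\rho'_{t,i}=\sum_{k=1}^{t-1}\dot u_ka_{t+i-k}=b_{t+i}-\sum_{k=t}^{t+i}\dot u_ka_{t+i-k}.
\end{equation}
The score and its leading part are
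\[
\widehat S_n=\sum_{t=1}^ne_t(\gamma^*)D_t(\gamma^*),\qquad
S_n=\sum_{t=1}^n\e_tD_t^+=\sum_{1\le s<t\le n}b_{t-s}\e_s\e_t .
\]

Finally, let $U(x)=\E[\e_0^2\e_1^2\1_{|\e_0\e_1|\le x}]$. We say that sequences $n_k,A_k,B_k\to\infty$, with $n_k$ an integer, form a \emph{Gaussian scale} if both pairs $(F,x_k)=(L,A_k)$ and $(F,x_k)=(U,B_k)$ satisfy the following conditions:
\begin{itemize}
\item[(G1)] $n_kF(x_k)\sim x_k^2$, and $F(\lambda x_k)\sim F(x_k)$ for every $\lambda>0$;
\item[(G2)] for each $\eta>0$ and all large $k$, $F(\lambda x_k)\le2\lambda^\eta F(x_k)$ for all $\lambda\ge1$.
\end{itemize}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{propb}]
Let $a(z),\pi(z),\dot u(z),b(z)$ be the generating functions of $a,\pi(\gamma^*),\dot u,b$. In the open unit disc, $\pi a=1$ and $b=\dot u/\pi$. Fix a small $\delta>0$. Differentiating $\sum_ku_k(\gamma)=1$ gives $\sum_k\dot u_k=0$. Hence, for $|z|\le1$,
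\begin{equation}\label{up}
|\dot u(z)|\le\sum_k|\dot u_k|\min(2,k|1-z|)\le C|1-z|^{d-\delta}.
\end{equation}
For large $k$, $u_k$ exceeds the $k$-th coefficient of $1-(1-z)^{d+\delta}$. Therefore, for $z$ near $1$ in the closed disc,
\begin{equation}\label{low}
\operatorname{Re}\pi(z)=\sum_ku_k(1-\operatorname{Re}z^k)\ge\operatorname{Re}(1-z)^{d+\delta}-C|1-z|\ge c|1-z|^{d+\delta}.
\end{equation}

Suppose that $\pi(z_0)=0$ with $|z_0|=1$ and $z_0\ne1$, and let $x\uparrow1$. Only finitely many $u_k$ are negative, so \eqref{low} gives
\[
|\pi(xz_0)|\le\sum_k|u_k|(1-x^k)\sim\pi(x).
\]
Since $a_k/a_{k-1}\to1$ and $a(x)\to\infty$, we also have
\[
|(1-xz_0)\,a(xz_0)|\le1+\sum_{k\ge1}|a_k-a_{k-1}|x^k=o(a(x)).
\]
The product of these bounds contradicts $\pi a=1$. So $1$ is the only zero of $\pi$ in the closed disc, and \eqref{up} and \eqref{low} give $|b(z)|\le C(1-|z|)^{-2\delta}$.

Differentiating in $z$ gives $b'=a(\dot u'-b\pi')$. On the circle $|z|=1-1/N$, we have $|a|\le CN^{d+\delta}$. By Parseval's identity, the $L^2$ norms of $\dot u'$ and $\pi'$ on this circle are $O(N^{1/2-d+\delta})$. Thus the norm of $b'$ is $O(N^{1/2+4\delta})$, and
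\[
\sum_{N\le j<2N}|b_j|^2\le CN^{-1+8\delta}.
\]
Summing over dyadic blocks proves the last bound of (A2). The others are immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\textbf{1. Consistency and expansion.} By Lemma \ref{LLN}, uniformly on $\Theta$,
\begin{equation}\label{contrast}
\frac{Q_n(\gamma)}{V_n^2}\pro\|\pi(\gamma)*a\|_{\ell^2}^2=1+\|(u(\gamma)-u(\gamma^*))*a\|_{\ell^2}^2 .
\end{equation}
The limit is continuous. Since $a_0=1$, its only minimizer is $\gamma^*$. Hence $\hg\pro\gamma^*$.

The same lemma and polarization show that, uniformly near $\gamma^*$,
\[
\frac{\partial_{ij}Q_n(\gamma)}{2V_n^2}\pro
\langle\partial_i\pi(\gamma)*a,\partial_j\pi(\gamma)*a\rangle_{\ell^2}
+\langle\pi(\gamma)*a,\partial_{ij}\pi(\gamma)*a\rangle_{\ell^2}.
\]
This limit is continuous and equals $M_{ij}$ at $\gamma^*$. We integrate the Hessian from $\gamma^*$ to $\hg$ and use $\partial_\gamma Q_n(\gamma^*)=-2\widehat S_n$. With probability tending to one,
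\begin{equation}\label{taylor}
(M+\oP(1))(\hg-\gamma^*)=\widehat S_n/V_n^2 .
\end{equation}

\textbf{2. The unobserved past.} We split the score in the same spirit as \cite{Ro}:
\[
\widehat S_n-S_n=\sum_{s=1}^n\e_sW_s+\sum_{t=1}^nR_tR'_t,\qquad W_s=R'_s+\sum_{t=s+1}^nb_{t-s}R_t .
\]
The $W_s$ are functions of $(\e_i)_{i\le0}$, and $|W|_n\le|R'|_n+Cn^\eta|R|_n$ by \eqref{bsum}. Lemma \ref{mom}, applied conditionally, gives
\[
\E\Big|\sum_{s=1}^n\e_sW_s\Big|^r\le C\,\E\sum_{s=1}^n|W_s|^r\le Cn^{1-r/2}\,\E|W|_n^r .
\]
The second sum is at most $|R|_n|R'|_n$ in norm. By Lemma \ref{past}, both sums are $\OP(n^{2/r-1+2\eta})$. Since $r$ may be close to $\alpha$,
\begin{equation}\label{rem}
\widehat S_n-S_n=\OP(n^{2/\alpha-1+\eta})\quad\text{for every }\eta>0 .
\end{equation}

\textbf{3. Proof of (i) and (ii).} We use exchangeability, as Dufour and Roy \cite{DuR} did for sample autocorrelations. Put
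\[
\bar\e=\frac1n\sum_{t=1}^n\e_t,\qquad Y_t=\frac{\e_t-\bar\e}{V_n},\qquad T_n=\sum_{1\le s<t\le n}b_{t-s}Y_sY_t .
\]
By Lemma \ref{mom} and \eqref{bsum}, $\bar\e=\OP(n^{1/r-1})$ and $\sum_{s<t}b_{t-s}(\e_s+\e_t)=\OP(n^{1/r+\eta})$. Therefore
\begin{equation}\label{centre}
S_n-V_n^2T_n=\bar\e\sum_{s<t}b_{t-s}(\e_s+\e_t)-\bar\e^{\,2}\sum_{s<t}b_{t-s}=\OP(n^{2/r-1+\eta}).
\end{equation}
Let $p_j=\sum_tY_t^j$, so that $p_1=0$ and $0\le p_4\le p_2^2\le1$. Summing over distinct indices,
\begin{align*}
\sum Y_iY_j&=-p_2, & \sum Y_i^2Y_j^2&=p_2^2-p_4,\\
\sum Y_i^2Y_jY_k&=2p_4-p_2^2, & \sum Y_iY_jY_kY_l&=3p_2^2-6p_4 .
\end{align*}
The $Y_t$ are exchangeable. Hence $|\E Y_1Y_2|$ and $\E Y_1^2Y_2^2$ are at most $1/(n(n-1))$, while $\E Y_1^2Y_2Y_3=O(n^{-3})$ and $\E Y_1Y_2Y_3Y_4=O(n^{-4})$. With \eqref{bsum}, this gives, for $v\in\R^p$,
\begin{equation}\label{Tn}
\E T_n=O(n^{\eta-1}),\qquad \E(v^\top T_n)^2\le\frac{v^\top Mv}{n-1}+O(n^{2\eta-2}).
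\end{equation}
By \eqref{taylor}, \eqref{rem} and \eqref{centre},
\[
(M+\oP(1))(\hg-\gamma^*)=T_n+\OP(n^{2/\alpha-2+\eta}).
\]
This proves (ii). If $\alpha>4/3$, it gives $\sqrt n(\hg-\gamma^*)=M^{-1}\sqrt n\,T_n+\oP(1)$. Then (i) follows from \eqref{Tn}, uniform integrability and Fatou's lemma.

\textbf{4. Proof of (iii).} For $k\ge2$, let $n_k=2^{k!}$. Take $\e_0$ symmetric, with $\P(|\e_0|=n_k^{1/\alpha})=1/n_k$ for $k\ge2$ and $|\e_0|=1$ otherwise. Then $\E|\e_0|^s<\infty$ exactly when $s<\alpha$.

Given all the $|\e_t|$, the score $\widehat S_n$ is a Rademacher chaos of degree at most two. Its conditional mean is
\[
\mu_n=\sum_{i\ge0}\e_{-i}^2\sum_{t=1}^n\rho_{t,i}\,\rho'_{t,i}.
\]
All $a_k$ and $u_k$ are positive, so $\rho_{t,i}>0$. By \eqref{farima}, there is $k_0$ such that $\dot u_k\ge0$ for $k\le k_0$ and $\dot u_k<0$ for $k>k_0$. The two expressions in \eqref{rho} then give $\rho'_{t,i}\ge0$ for $t\le k_0$, and $\rho'_{t,i}\ge1/(t+i)$ for $t>k_0$. For $t,i\in[n/2,n]$ we also have $\rho_{t,i}\ge u_{2n}\sum_{j\le i}a_j\ge c/n$. Hence, for large $n$,
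\[
\mu_n\ge\frac cn\,\max_{n/2\le i\le n}\e_{-i}^2 .
\]
A Rademacher chaos $f$ of degree at most two satisfies $\E f^4\le81(\E f^2)^2$ (Bonami \cite{Bo}). By the Paley--Zygmund inequality, $|\widehat S_n|\ge\mu_n/2$ with conditional probability at least $1/144$.

Now take $n=n_k$. The events
\[
\Big\{\max_{1\le t\le n}|\e_t|\le n_{k-1}^{1/\alpha}\Big\}\qquad\text{and}\qquad\Big\{\max_{n/2\le i\le n}|\e_{-i}|\ge n^{1/\alpha}\Big\}
\]
are independent, and their probabilities are bounded away from zero. On the first one, $V_n^2\le n^{1+2/k}$. So $|\widehat S_n|/V_n^2\ge c\,n^{2/\alpha-2-2/k}$ with probability bounded away from zero. We conclude by \eqref{taylor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $t\ge0$, put $G(t)=L(e^t)$. Condition (b) says that $G$ is regularly varying with index $\beta$. We regard $G$ as the distribution function of a measure on $[0,\infty)$. The self-convolution of this measure has distribution function
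\[
G^{*2}(t)=\E\big[\e_0^2\e_1^2\,\1_{\log^+|\e_0|+\log^+|\e_1|\le t}\big].
\]

\textbf{1. Two consequences of $\alpha=2$.} Suppose that $\alpha=2$. By \eqref{rem}, $\widehat S_n-S_n=\oP(\sqrt n)$. On a Gaussian scale, $B_k\ge c\sqrt{n_k}$. Thus \eqref{taylor} and Lemma \ref{gauss} give $(A_k^2/B_k)(\widehat\gamma_{n_k}-\gamma^*)\law\mathcal N(0,M^{-1})$. By (G1), this reads
\begin{equation}\label{scaleCLT}
\sqrt{\frac{n_k}{q_k}}\,(\widehat\gamma_{n_k}-\gamma^*)\law\mathcal N(0,M^{-1}),\qquad q_k=\frac{U(B_k)}{L(A_k)^2}.
\end{equation}
Moreover, for every $\lambda>1$, as $t\to\infty$,
\begin{equation}\label{UG}
G^{*2}(t)\le U(e^t)\le G^{*2}(\lambda t)+o(1).
\end{equation}
The first inequality is clear. For the second, put $\theta=\lambda-1$. If $|\e_0\e_1|\le e^t$ and both moduli are at least $e^{-\theta t}$, then $\log^+|\e_0|+\log^+|\e_1|\le\lambda t$. Since $L(x)\le x^\eta\,\E|\e_0|^{2-\eta}$, the rest of $U(e^t)$ is at most
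\[
2\,\E\big[\e_0^2\,L(e^t/|\e_0|)\,\1_{0<|\e_0|<e^{-\theta t}}\big]\le Ce^{\eta t-(2-\eta)\theta t}.
\]
This tends to zero when $\eta$ is small.

\textbf{2. (b) implies \eqref{CLT}.} Under (b), $G(t+s)\sim G(t)$ for each fixed $s$, so $L$ is slowly varying. By Lemma \ref{scales}(ii), $\alpha=2$ and there is a Gaussian scale $(n,A_n,B_n)$ with $\log A_n\sim\log B_n$. By Lemma \ref{mercer}(i) and \eqref{UG} with $\lambda\downarrow1$, we have $U(e^t)\sim\kappa_\beta G(t)^2$. Regular variation gives $G(\log B_n)\sim G(\log A_n)$. Hence $q_n\to\kappa_\beta$, and \eqref{scaleCLT} proves \eqref{CLT}.

\textbf{3. (a) implies $\alpha=2$.} By Lemma \ref{mom} and \eqref{bsum}, $\E|S_n|^r\le Cn$. Since $2/\alpha-1<1/\alpha$, \eqref{rem} gives $\widehat S_n=\OP(n^{1/\alpha+\eta})$.

Suppose that $\alpha<2$. There is a sequence $x_k\to\infty$ with $\P(|\e_0|>x_k)\ge x_k^{-\alpha-\eta}$, since otherwise a moment of order above $\alpha$ would be finite. For $n_k=\lceil x_k^{\alpha+2\eta}\rceil$ we get $\P(V_{n_k}>x_k)\to1$. By \eqref{taylor},
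\[
\widehat\gamma_{n_k}-\gamma^*=\OP\big(n_k^{1/\alpha+\eta-2/(\alpha+2\eta)}\big)=\oP(n_k^{-1/2})
\]
when $\eta$ is small. This contradicts (a).

\textbf{4. (a) implies (b).} Let $\nu$ be the limit in (a). Consider any Gaussian scale; one exists by Lemma \ref{scales}(i). By \eqref{scaleCLT}, no subsequence of $(q_k)$ tends to $0$ or to $\infty$, and each limit point $\kappa$ satisfies $\nu=\mathcal N(0,\kappa M^{-1})$. So there is a single $\kappa\in(0,\infty)$ such that $q_k\to\kappa$ on every Gaussian scale.

Fix $\lambda>1$ and any sequence $t_k\to\infty$. Lemma \ref{scales}(i) provides a Gaussian scale with $\log A_k\sim\log B_k\sim\lambda^{1/2}t_k$. For large $k$, both logarithms lie in $[t_k,\lambda^{3/4}t_k]$. Monotonicity and \eqref{UG} give
\[
\frac{G^{*2}(t_k)}{G(\lambda t_k)^2}\le q_k\le\frac{G^{*2}(\lambda t_k)}{G(t_k)^2}+o(1).
\]
Hence $G$ satisfies \eqref{ratio}. Also $\log G(t)=o(t)$, because $\alpha=2$. Lemma \ref{mercer}(ii) now gives (b).
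\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\kappa_\beta=1$ only for $\beta=0$. The monotone function $G$ is slowly varying if and only if $G(2t)\sim G(t)$. This proves (i).

By \eqref{contrast}, $n\widehat\sigma_n^2/V_n^2\pro1$. Convergence in (ii) therefore forces $\E\e_0^2=\sigma^2<\infty$. Assume this, so that $\alpha=2$. Taylor's formula at $\hg$ gives
\[
Q_n(\gamma^*)-Q_n(\hg)=\OP(V_n^2|\hg-\gamma^*|^2)=\OP(1).
\]
As in the proof of \eqref{rem}, $Q_n(\gamma^*)-V_n^2=2\sum_t\e_tR_t+|R|_n^2=\OP(n^\eta)$. Thus
\[
\sqrt n(\widehat\sigma_n^2-\sigma^2)=n^{-1/2}\sum_{t=1}^n(\e_t^2-\sigma^2)+\oP(1).
\]
By the converse of the classical central limit theorem, this converges in law only if $\E\e_0^4<\infty$.

Conversely, assume that $\E\e_0^4<\infty$, and put $\overline D_t=\sum_{j\ge1}b_j\e_{t-j}$. By (A2), $\E|S_n-\sum_{t=1}^n\e_t\overline D_t|^2=O(n^\eta)$. The vectors $(\e_t\overline D_t,\e_t^2-\sigma^2)$ are stationary, ergodic and square-integrable martingale differences. Their covariance is $\operatorname{diag}(\sigma^4M,\operatorname{Var}\e_0^2)$, since the off-diagonal block is $\E\e_0^3\,\E\overline D_0=0$. The Billingsley--Ibragimov central limit theorem, \eqref{taylor} and \eqref{rem} complete the proof.
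\end{proof}

\begin{proof}[Proof of Proposition \ref{stud}]
Use the scale $(n,A_n,B_n)$ of Lemma \ref{scales}(ii). By \eqref{scaleCLT}, it suffices to prove that $\widehat H_n/A_n^2\pro M$ and $\widehat J_n/B_n^2\pro M$. The first limit follows from Lemmas \ref{LLN} and \ref{gauss}. For the second, by Lemma \ref{gauss}, it suffices to prove that $|e(\hg)D(\hg)-\e D^+|_n=\oP(B_n)$, where products are taken term by term.

Lemmas \ref{LLN} and \ref{gauss} give $|X|_n=\OP(A_n)$ and $\max_{1\le t\le n}|X_t|=\oP(A_n)$. Also $\hg-\gamma^*=\OP(B_n/A_n^2)$. By (A1), with probability tending to one,
\[
|e(\hg)D(\hg)-e(\gamma^*)D(\gamma^*)|_n\le C\,|\hg-\gamma^*|\,|X|_n\max_{1\le t\le n}|X_t|=\oP(B_n).
\]
Next, $e(\gamma^*)D(\gamma^*)-\e D^+=\e R'+RD^++RR'$. By independence and $\sup_t\E|D_t^+|^r<\infty$,
\[
\E|\e R'+RD^+|_n^r\le C\,\E\sum_{t=1}^n(|R_t|^r+|R'_t|^r)\le Cn^{1-r/2}\,\E(|R|_n^r+|R'|_n^r).
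\]
Finally, $|RR'|_n\le|R|_n|R'|_n$. By Lemma \ref{past} with $r$ close to $2$, these norms are $\oP(\sqrt n)$, hence $\oP(B_n)$.
\end{proof}

\subsection{Proofs of additional lemmas}

Assumptions (N), (A1) and (A2) are in force. The first lemma is standard; see \cite{vBE} for its first inequality and \cite[Section 6.1]{Ve} for the decoupling argument.

\begin{lem}\label{mom}
Let $1\le q<\alpha$, and let $(v_s)$ and $(v_{st})$ be finite families of vectors in a Euclidean space. Then
\[
\E\Big|\sum_sv_s\e_s\Big|^q\le2^q\,\E|\e_0|^q\sum_s|v_s|^q,\qquad
\E\Big|\sum_{s<t}v_{st}\e_s\e_t\Big|^q\le16^q\,\E\Big(\sum_{s<t}|v_{st}|^2\e_s^2\e_t^2\Big)^{q/2}.
\]
The first inequality extends to series with $\sum_s|v_s|^q<\infty$.
\end{lem}

\begin{proof}
Since the $\e_s$ are centered, we may insert independent random signs at the cost of a factor $2^q$. We then apply Jensen's inequality to the signs, and use $(\sum x_s^2)^{q/2}\le\sum|x_s|^q$. This proves the first inequality.

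For the second, let a random set $I$ contain each index independently with probability $1/2$. The double sum is four times the mean, over $I$, of its restriction to $s\in I$, $t\notin I$. For fixed $I$, the two groups of variables are independent. We symmetrize each group in turn and apply Jensen's inequality as before.
\end{proof}

\begin{lem}\label{past}
Let $P_t=\sum_{i\ge0}a_{t+i}\e_{-i}$. Then $\big\||P|_n\big\|_r=o(\sqrt n)$, and
\[
\big\||R|_n\big\|_r+\big\||R'|_n\big\|_r=O(n^{1/r-1/2+\eta})\quad\text{for every }\eta>0.
\]
\end{lem}

\begin{proof}
Take $\delta\in(0,d)$ with $r(1-d-\delta)>1$. Splitting the sum at $k=(t+i)/2$ gives
\begin{equation}\label{conv}
\sum_{k=t}^{t+i}(|u_k|+|\dot u_k|)\,|a_{t+i-k}|\le Ct^{-d+\delta}(t+i)^{d-1+\delta}+C(t+i)^{-1+2\delta}\le Ct^{-d+\delta}(t+i)^{d-1+\delta}.
\end{equation}
Consider $W_t=\sum_{i\ge0}w_{t,i}\e_{-i}$. Suppose that for some $\theta\in[0,d]$ and all integers $N\ge T\ge1$,
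\begin{equation}\label{block}
\sum_{i:\,N\le T+i<2N}\ \sum_{T\le t<2T}|w_{t,i}|^2\le C\,T^{1-2\theta}N^{2d-1+2\delta}.
\end{equation}
Apply Lemma \ref{mom} to the vectors $(w_{t,i})_{T\le t<2T}$, and then H\"older's inequality on each block of indices $i$. This gives
\[
\E\Big(\sum_{T\le t<2T}|W_t|^2\Big)^{r/2}
\le C\sum_{N=T,2T,4T,\dots}N^{1-r/2}\big(T^{1-2\theta}N^{2d-1+2\delta}\big)^{r/2}
\le CT^{\,r(d-\theta+1/r-1/2+\delta)}.
\]
The exponent is positive. Summing the norms over dyadic $T\le n$ gives
\[
\big\||W|_n\big\|_r\le Cn^{d-\theta+1/r-1/2+\delta}.
\]
The array $a_{t+i}$ satisfies \eqref{block} with $\theta=0$, which proves the first claim. The arrays bounded by \eqref{conv} satisfy it with $\theta=d-\delta$. So does $b_{t+i}$, for which the left side of \eqref{block} is at most $CTN^{-1+2\delta}$. The second claim follows from \eqref{rho}.
\end{proof}

\begin{lem}\label{LLN}
Uniformly for $w$ in any compact subset of $\ell^1$,
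\[
|w\star X|_n/V_n\pro\|w*a\|_{\ell^2}.
\]
If $\max_{1\le t\le n}|\e_t|=\oP(V_n)$, then also $\max_{1\le t\le n}|X_t|=\oP(V_n)$.
\end{lem}

\begin{proof}
Put $a^m=(a_i\1_{i\le m})_{i\ge0}$ and $f=a-a^m$. We first show that
\begin{equation}\label{approx}
\lim_{m\to\infty}\limsup_{n\to\infty}\P\big(|X-a^m\star\e|_n>\eta V_n\big)=0\quad\text{for every }\eta>0 .
\end{equation}
We have $X-a^m\star\e=P+f\star\e$, and $|P|_n=\oP(V_n)$ by Lemma \ref{past}.

Fix a large $N$. For large $n$, choose $x>0$ with $\P(|\e_0|>x)\le N/n\le\P(|\e_0|\ge x)$. Put $\mu=n\,\E\min(\e_0^2,x^2)$, so that $\mu\ge Nx^2$. The variance of $\sum_{t=1}^n\min(\e_t^2,x^2)$ is at most $x^2\mu\le\mu^2/N$. Hence $\P(V_n^2<\mu/2)\le4/N$.

Write $\e_t=\e'_t+\zeta+\e''_t$, where $\e''_t=\e_t\1_{|\e_t|>x}$ and $\zeta=-\E\e''_0$. We bound the three contributions.
\begin{itemize}
\item The $\e'_t$ are centered, so $\E|f\star\e'|_n^2\le\mu\|f\|_{\ell^2}^2$.
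\item H\"older's inequality gives $|\zeta|\le\|\e_0\|_r(N/n)^{1-1/r}$. Therefore
\[
|f\star\zeta|_n\le\sqrt n\,|\zeta|\sum_{i<n}|f_i|\le\sqrt n\,\|\e_0\|_rN^{1-1/r}\|f\|_{\ell^r}.
\]
\item If $K$ is the number of nonzero $\e''_t$ with $1\le t\le n$, then $\E K\le N$ and
\[
|f\star\e''|_n\le\|f\|_{\ell^2}\sum_{t=1}^n|\e''_t|\le\|f\|_{\ell^2}\sqrt K\,V_n .
\]
\end{itemize}
By Markov's inequality, $|f\star\e|_n\le C_N\|f\|_{\ell^r}V_n$ outside an event of probability at most $6/N+o(1)$. The constant $C_N$ does not depend on $m$. Since $a\in\ell^r$, letting $m\to\infty$ and then $N\to\infty$ proves \eqref{approx}.

By the ergodic theorem, $\sum_{t=1}^n\e_t\e_{t-j}=\oP(n)$ for each $j\ge1$. Thus $|g\star\e|_n^2=V_n^2\|g\|_{\ell^2}^2+\oP(n)$ for every finitely supported $g$. Taking $g=w*a^m$ and using \eqref{approx} proves the convergence for finitely supported $w$. In particular, $|X|_n=\OP(V_n)$. The maps $w\mapsto|w\star X|_n/V_n$ are therefore Lipschitz on $\ell^1$ with constants $\OP(1)$. This gives the uniform statement. The last claim follows from \eqref{approx}.
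\end{proof}

\begin{lem}\label{gauss}
On a Gaussian scale, with the index $k$ omitted,
\[
\frac{V_n}{A}\pro1,\qquad\frac{\max_{1\le t\le n}|\e_t|}{A}\pro0,\qquad
\frac{S_n}{B}\law\mathcal N(0,M),\qquad\frac1{B^2}\sum_{t=1}^n\e_t^2D_t^+(D_t^+)^\top\pro M .
\]
\end{lem}

\begin{proof}
\textbf{1.} Let $(Y_t,F,x)$ be either $(\e_t,L,A)$ or $(\e_t\e_{t-j},U,B)$, with $j\ge1$ fixed. For $\lambda>0$, Fubini's theorem gives
\begin{equation}\label{tail}
\frac nx\,\E\big[|Y_0|\1_{|Y_0|>\lambda x}\big]=\frac n{x^2}\int_\lambda^\infty\frac{F(sx)-F(\lambda x)}{s^2}\,ds .
\end{equation}
By (G1), (G2) and dominated convergence, this tends to zero. For large $k$ it is also at most $C\lambda^{1-r}$ for all $\lambda\ge1$, by (G2) with $\eta=2-r$. In particular, $\E\max_{1\le t\le n}|Y_t|=o(x)$.

For $\lambda<1$,
\[
nx^{-4}\,\E\big[Y_0^4\1_{|Y_0|\le x}\big]\le nx^{-2}\big(\lambda^2F(x)+F(x)-F(\lambda x)\big)\longrightarrow\lambda^2 .
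\]
So the left side tends to zero. The sequence $(Y_t)$ is finitely dependent. Truncation at $x$ and Chebyshev's inequality then give $\sum_{t=1}^nY_t^2/x^2\pro1$. This proves the first two claims.

\textbf{2.} For distinct $i,j\ge1$, we claim that
\begin{equation}\label{cross}
\sum_{t=1}^n\e_t^2\e_{t-i}\e_{t-j}=\oP(B^2).
\end{equation}
If $\E\e_0^2<\infty$, this follows from the ergodic theorem. Suppose that $\E\e_0^2=\infty$. With probability tending to one, $|\e_t\e_{t-i}|\le B$ for all $1\le t\le n$. Using $L(y)L(z)\le U(yz)$, we get, for any large fixed $y$,
\[
\frac n{B^2}\,\E\big[\e_0^2|\e_1\e_2|\1_{|\e_0\e_1|\le B}\big]
\le\frac{nU(B)}{B^2}\,\frac{\E|\e_0|}{L(y)}\,\E\Big[|\e_1|\,\frac{U(yB/|\e_1|)}{U(B)}\,\1_{\e_1\ne0}\Big].
\]
By (G2), the last integrand is at most $|\e_1|+2y$. By (G1), the right side tends to $(\E|\e_0|)^2/L(y)$. Letting $y\to\infty$ proves \eqref{cross}.

\textbf{3.} Fix $v\in\R^p\setminus\{0\}$ and a large $m$. Put
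\[
c_j=v^\top b_j,\qquad \xi_t=B^{-1}\e_t\sum_{j=1}^mc_j\e_{t-j},\qquad s_m^2=\sum_{j=1}^mc_j^2 .
\]
The $\xi_t$ are martingale differences. By Steps 1 and 2, $\E\max_t|\xi_t|\to0$ and $\sum_t\xi_t^2\pro s_m^2$. These two properties imply that $\sum_t\xi_t\law\mathcal N(0,s_m^2)$, by McLeish's argument \cite{Mc}, which we recall.

Stop the array when the sum of squares first exceeds $s_m^2+1$. With probability tending to one, this changes nothing. For real $\theta$, the partial products of $\Pi=\prod_t(1+\mathrm i\theta\xi_t)$ are then bounded by $C(1+\max_t|\xi_t|)$. Hence $\E\Pi=1$ and $\Pi$ is uniformly integrable. Since $e^{\mathrm i\theta\sum_t\xi_t}-\Pi\,e^{-\theta^2s_m^2/2}\pro0$, the characteristic functions converge.

The finitely many terms with $t-j\le0$ are $\OP(1/B)$ and may be dropped.

\textbf{4.} It remains to remove the cut-off $m$. Assume that $|c_j|\le1$ for $j>m$, and put $\xi'_t=B^{-1}\e_t\sum_{m<j<t}c_j\e_{t-j}$. Apply Lemma \ref{mom} with $q=1$, once in $\R$ and once in $\R^n$. Then split each term according to whether $|c_j\e_t\e_{t-j}|\le B$. Omitting the indices with $c_j=0$, we get, for large $k$,
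\begin{align*}
\E\Big|\sum_t\xi'_t\Big|+\E|\xi'|_n
&\le\frac CB\Big(n\sum_{j>m}c_j^2\,U(B/|c_j|)\Big)^{1/2}
+\frac{Cn}B\sum_{j>m}|c_j|\,\E\big[|\e_0\e_1|\1_{|\e_0\e_1|>B/|c_j|}\big]\\
&\le C\Big(\sum_{j>m}|c_j|^r\Big)^{1/2}+C\sum_{j>m}|c_j|^r .
\end{align*}
The last line uses (G2) with $\eta=2-r$ and the bound on \eqref{tail}. It tends to zero as $m\to\infty$, by \eqref{bsum}. Since $s_m^2\to v^\top Mv$, the last two claims follow by the Cram\'er--Wold device and polarization.
\end{proof}

The next lemma shows that Gaussian scales are plentiful, even when the noise belongs to no domain of attraction.

\begin{lem}\label{scales}
(i) If $\alpha=2$, then for every sequence $\tau_k\to\infty$ there is a Gaussian scale with $\log A_k\sim\log B_k\sim\tau_k$.

(ii) If $L$ is slowly varying, then $\alpha=2$ and there is a Gaussian scale $(n,A_n,B_n)$, indexed by all large $n$, with $\log A_n\sim\log B_n$.
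\end{lem}

\begin{proof}
(i) For $F\in\{L,U\}$, put $g_F(t)=\log F(e^t)$ for $t\ge t_0$, with $t_0$ large. This function is nondecreasing and right-continuous. It is $o(t)$ because $\alpha=2$. For large $y$, define
\[
t_F(y)=\inf\{t\ge t_0:\ t-g_F(t)/2\ge y\}.
\]
The function $t-g_F(t)/2$ is right-continuous and has only downward jumps, so it equals $y$ at $t_F(y)$. Consequently,
\[
h_F(y):=t_F(y)-y=\tfrac12\,g_F(t_F(y))
\]
is nondecreasing and $o(y)$. Moreover, $x=e^{t_F(y)}$ satisfies $x^2=e^{2y}F(x)$. Put $h=h_L+h_U$.

Choose $\eta_k\to0$ with $\eta_k\ge1/\tau_k$ and $|h(y)|\le\eta_k^2y$ for $y\ge\tau_k$. Choose $z_k\ge\tau_k$ at which $h(y)-\eta_ky$ is within $\eta_k$ of its supremum over $[\tau_k,\infty)$. Then
\[
h(z_k+s)-h(z_k)\le\eta_k(s+1)\quad(s\ge0),\qquad z_k-\tau_k\le2\eta_kz_k+1 .
\]
Hence $y_k:=z_k+\eta_k^{-1/2}\sim\tau_k$.

Write $t=t_F(y_k)$. Since $h_F$ is nondecreasing, $t+s\le t_F(y_k+s)$ for $s\ge0$, and $t-\eta_k^{-1/2}\ge t_F(z_k)$. It follows that, for all $s\ge0$,
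\[
g_F(t+s)-g_F(t-\eta_k^{-1/2})\le2\big(h(y_k+s)-h(z_k)\big)\le2\eta_ks+2\eta_k^{1/2}+2\eta_k .
\]
So (G1) and (G2) hold with $n_k=\lfloor e^{2y_k}\rfloor$, $A_k=e^{t_L(y_k)}$ and $B_k=e^{t_U(y_k)}$.

(ii) For $0<s<2$, we have $\E|\e_0|^s\le1+\sum_{j\ge0}2^{-j(2-s)}L(2^{j+1})<\infty$. Hence $\alpha=2$.

The function $U$ is slowly varying. This is due to Maller \cite{Ma}, and here is a short proof. If $x>2y^2$ and $|\e_0\e_1|\le2x$, then one of the two moduli is at most $x/y$. Conditioning on that variable gives
\[
U(2x)-U(x)\le2\,U(x)\,\sup_{z\ge y}\Big(\frac{L(2z)}{L(z)}-1\Big).
\]
The supremum tends to zero as $y\to\infty$.

Now take $A_n=\exp t_L(\frac12\log n)$ and $B_n=\exp t_U(\frac12\log n)$. Slow variation gives (G1), and Potter's bound \cite[Theorem 1.5.6]{BGT} gives (G2).
\end{proof}

\begin{lem}\label{mercer}
Let $G$ be the distribution function of a nonzero locally finite measure on $[0,\infty)$.

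(i) If $G$ is regularly varying with index $\beta$, then $G^{*2}(t)\sim\kappa_\beta G(t)^2$.

(ii) Suppose that $\log G(t)=O(t)$, and that for some $\kappa\in(0,\infty)$ and every $\lambda>1$,
\begin{equation}\label{ratio}
\limsup_{t\to\infty}\frac{G^{*2}(t)}{G(\lambda t)^2}\le\kappa\le\liminf_{t\to\infty}\frac{G^{*2}(\lambda t)}{G(t)^2}.
\end{equation}
Then $\kappa=\kappa_\beta$ for some $\beta\ge0$, and $G$ is regularly varying with index $\beta$.
\end{lem}

\begin{proof}
Let $t_k\to\infty$, and let $H$ be the distribution function of a locally finite measure on $[0,\infty)$. Suppose that $G(t_ks)/G(t_k)\to H(s)$ at each continuity point $s>0$. The corresponding product measures converge vaguely, so
\begin{equation}\label{vague}
G^{*2}(t_ks)/G(t_k)^2\longrightarrow H^{*2}(s)\quad\text{at each continuity point $s>0$ of }H^{*2}.
\end{equation}
For $H(s)=s^\beta$, the Beta integral gives $H^{*2}(s)=\kappa_\beta s^{2\beta}$; for $\beta=0$ the measure is the unit mass at $0$. This proves the classical statement (i). We prove (ii) in four steps.

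\textbf{1. A doubling bound.} Take $\lambda=2^{1/3}$, and put $g_k=\log G(\lambda^k)$ and $\Delta_k=g_{k+1}-g_k\ge0$. We have $G^{*2}(t)\le2G(t/2)G(t)$. So \eqref{ratio} gives a constant $C_0>0$ such that $2g_k\le C_0+g_{k-2}+g_{k+1}$ for large $k$. Equivalently,
\[
\Delta_k-C_0\ge(\Delta_{k-1}-C_0)+(\Delta_{k-2}-C_0).
\]
Suppose that $\Delta_k>2C_0$ for some large $k$. Then $\Delta_k-C_0$ and $\Delta_{k+1}-C_0$ are both positive. Hence $\Delta_j$ grows at least like $((1+\sqrt5)/2)^j$, which contradicts $g_j=O(2^{j/3})$. So $(\Delta_k)$ is bounded, and $G(2t)\le CG(t)$ for large $t$.

\textbf{2. The limit equation.} By Step 1 and Helly's theorem, each sequence $t_k\to\infty$ has a subsequence along which $G(t_k\,\cdot)/G(t_k)$ converges to some $H$ as above. This limit satisfies $0<H(2s)\le CH(s)<\infty$ for $s>0$.

By \eqref{ratio} and \eqref{vague}, $H^{*2}(s)\le\kappa H(s')^2$ and $\kappa H(s)^2\le H^{*2}(s')$ for all $s<s'$ outside a countable set. Right-continuity gives
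\begin{equation}\label{eqH}
H^{*2}(s)=\kappa H(s)^2\qquad(s\ge0).
\end{equation}
In particular $\kappa\le1$, so $\kappa=\kappa_\beta$ for a unique $\beta\ge0$. It suffices to prove that $\psi(s)=H(s)/s^\beta$ is constant on $(0,\infty)$. Indeed, $H$ is then continuous at $1$, so $H(1)=1$, and every subsequential limit is $s^\beta$.

If $\kappa=1$, \eqref{eqH} shows that the square $(s/2,s]^2$ has product measure zero. Hence $H(s)=H(s/2)$ for all $s$, and $H$ is constant. From now on, $\kappa<1$. Then $\beta>0$, and \eqref{eqH} at $s=0$ gives $H(0)=0$.

\textbf{3. The function $\psi$ is harmonic for a Markov chain.} On $[0,1]$, consider the probability distribution functions $H_s(x)=H(sx)/H(s)$ and $K(x)=x^\beta$. We have $H_s^{*2}(1)=K^{*2}(1)=\kappa$. Since convolution is commutative,
\[
\int_{[0,1]}(H_s-K)(1-x)\,d(H_s+K)(x)=0 .
\]
For $x<1$, $H_s(1-x)=(1-x)^\beta\psi(s(1-x))/\psi(s)$. The identity therefore becomes
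\begin{equation}\label{harm}
\psi(s)=\int_{[0,1)}\psi(s(1-x))\,p_s(dx),\qquad p_s(dx)=\frac{(1-x)^\beta\,d(H_s+K)(x)}{Z_s},
\end{equation}
where $Z_s\in[\kappa,2]$ makes $p_s$ a probability measure. Uniformly in $s$, and for $0<\theta<1$,
\begin{equation}\label{kernel}
p_s(dx)\ge\tfrac12\,\beta x^{\beta-1}(1-x)^\beta\,dx,\qquad p_s(\{x:1-x<\theta\})\le2\theta^\beta/\kappa .
\end{equation}
Start from any $s_0>0$. Given $s_j$, draw $x$ from $p_{s_j}$ and put $s_{j+1}=s_j(1-x)$. By \eqref{harm}, $\psi(s_j)$ is a nonnegative martingale.

By \eqref{kernel}, each step divides $s_j$ by at least two with probability at least $c>0$. Thus $s_j\to0$ almost surely, and the expected number of visits to any interval $(y,2y]$ is at most $1/c$. For $y<s_0$, let $\tau$ be the first $j$ with $s_j\le y$. Summing over the visits to the intervals $(2^ly,2^{l+1}y]$ gives
\[
\P(s_\tau<\theta y)\le\sum_{l\ge0}\frac{2(\theta2^{-l})^\beta}{c\,\kappa}=C_1\theta^\beta .
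\]
By optional stopping,
\begin{equation}\label{harnack}
\psi(s_0)\ge(1-C_1\theta^\beta)\inf_{[\theta y,y]}\psi\qquad(0<y<s_0,\ 0<\theta<1).
\end{equation}

\textbf{4. The function $\psi$ is constant.} We use a maximum principle of Choquet--Deny type. First fix $\theta$ with $C_1\theta^\beta\le1/2$. The doubling bound gives $\inf_{[\theta y,y]}\psi\ge c\,\psi(y)$. By \eqref{harnack}, $\psi$ is bounded on $(0,s_0]$.

Put $m=\limsup_{y\downarrow0}\psi(y)<\infty$. The martingale $\psi(s_j)$ is bounded and $s_j\to0$, so $\psi(s_0)\le m$. Since $s_0$ is arbitrary, $\psi\le m$ everywhere.

Choose $y_k\downarrow0$ with $\psi(y_k)\to m$. By \eqref{harm} and \eqref{kernel},
\[
0\le\int_0^1\big(m-\psi(y_kx)\big)\,\beta(1-x)^{\beta-1}x^\beta\,dx\le2\big(m-\psi(y_k)\big)\longrightarrow0 .
\]
Hence the nondecreasing functions $x\mapsto x^\beta\psi(y_kx)$ converge to $mx^\beta$ in measure on $(0,1)$, and also at $x=1$. The limit is continuous, so the convergence is uniform on $[\theta,1]$ for every $\theta>0$. Taking $y=y_k$ in \eqref{harnack} gives $\psi(s_0)\ge(1-C_1\theta^\beta)m$. Letting $\theta\to0$, we obtain $\psi\equiv m$.
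\end{proof}

\end{document}
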